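\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lb}{\overline{L}}
\newcommand{\hb}{\bar{h}}

\begin{document}
\title{On the Distortion of Positional Voting with\\ Representative Candidates of Unequal Competence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng, Dughmi, and Kempe showed that Borda Count and many other positional voting rules have constant expected metric distortion when the $n$ candidates are sampled from the electorate. They proposed extending the model to account for competence. We show that no positional rule keeps this guarantee when competence enters additively, even if it is independent of ideology. Each candidate draws an i.i.d.\ non-negative \emph{handicap}, which every voter adds to her distance from him. For each $n$, we consider the worst case over metric spaces, voter distributions, and handicap distributions.

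Our main result is that the best positional rule has expected distortion
\[
\frac{2}{1+\ln 2}\,\ln n \pm O(\sqrt{\ln n}).
\]
The lower bound needs only two levels of competence, and an explicit rule attains the upper bound. We also determine, up to absolute constant factors, the distortion of every positional rule that awards more points for first place than for second. For Borda Count, it rises from $O(1)$ to $\Theta(n^{1/3})$. All such rules have distortion $\Omega(\log n)$ already on the real line.
\end{abstract}

\section{Introduction}

The theory of metric distortion places voters and candidates in a metric space and judges a voting rule by the winner's average distance from the voters, relative to that of the best candidate. By this measure, positional rules do badly in the worst case. Copeland's rule has distortion 5 \cite{ABEPS}, and distortion 3 is achievable \cite{GHS}. Yet Borda Count has distortion linear in the number $n$ of candidates \cite{ABEPS}, and Skowron and Elkind \cite{SE} proved a lower bound of $\Omega(\sqrt{\log n})$ for all positional rules.

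These lower bounds let an adversary place the candidates. Cheng, Dughmi, and Kempe \cite{CDK17,CDK18} instead studied \emph{representative} candidates, sampled independently from the voter distribution. They characterized the positional rules whose expected distortion is then constant \cite{CDK18}. The class is large: it contains Borda Count, and every rule whose rescaled scores converge to a function that is not constant on $(0,1)$. Distortion has also been studied for committees and panels chosen from among the voters \cite{CMP,CS,MST}.

If only location matters, however, constant distortion requires no election. By the triangle inequality, a random citizen has expected distortion at most 2. A main reason to hold an election is that candidates differ in competence. Cheng et al.\ \cite{CDK18} close by raising this point, and ask for models that combine competence with representativeness.

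In this paper, we determine how much of their guarantee survives in such a model. We treat competence as an additive \emph{valence} term, as is customary in political science \cite{Groseclose,Stokes}. Each candidate has a handicap $h\geq0$, and a voter at distance $d$ from him incurs cost $d+h$ if he wins.\footnote{As in \cite{CDK18}, a candidate is ``he'' and a voter is ``she.''} Handicaps are i.i.d.\ and independent of locations, so the candidates at \emph{every} level of competence are representative. Like the metric space, the handicap distribution is unknown to the rule, and the worst case is taken separately for each $n$.

One might expect a quality on which all voters agree to be harmless. To see why it is not, suppose that about $k$ candidates are competent, and that an $\eps$ fraction of the population forms a remote faction. The faction prefers even its own incompetent candidates, of whom there are about $\eps n$, to the competent centrists. Under Borda Count, this gives the faction's favorite an average lead of $\eps^2 n$ positions over each centrist. The centrists prefer a competent extremist to an incompetent neighbor, so they set him back by only about $k$ positions. When $k$ and $1/\eps$ are of order $n^{1/3}$, there is a constant probability that a competent extremist runs and wins.

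Our main result (Theorem~\ref{thm:main}) shows that no choice of scores removes the problem, and identifies how far it can be reduced. The smallest expected distortion of a positional rule is
\[
\Big(\frac{2}{1+\ln2}+o(1)\Big)\ln n\;\approx\;1.18\ln n .
\]
The constant results from balancing the effect just described against the splitting of the centrist vote.

We then characterize the order of growth for every rule that separates first place from second (Theorem~\ref{thm:char}). Up to an absolute constant factor, the worst case always consists of two clusters of voters and two levels of competence. It follows that the $n^{1/3}$ bound for Borda Count is tight (Corollary~\ref{cor:power}). Finally, the obstruction does not depend on complicated geometry: each of these rules has distortion $\Omega(\log n)$ on the line (Proposition~\ref{prop:line}).

These failures are specific to the form of the rule. A handicap can be viewed as a pendant edge joining a candidate to his location, so every election in our model is a metric election, and Copeland's rule still has distortion at most 5. Thus, competence restores the unbounded gap between positional and pairwise rules that representativeness had closed.

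\section{Preliminaries}

\subsection{Voters, Candidates, and Handicaps}

An \emph{instance} consists of a metric space $(\Omega,d)$, a voter distribution $q$ on $\Omega$, and a handicap distribution on $[0,\infty)$. We assume that $q$ has finite mean distance and is not a single point mass. Each of $n\geq2$ candidates draws a location from $q$ and a handicap $h_i$, with all $2n$ draws independent. Setting all handicaps to 0 gives the model of \cite{CDK18}.

Voter $v$ ranks the candidates by non-decreasing $d(v,i)+h_i$, and voters at the same location break ties in the same way. We write $\pi_v(i)\in\{0,\dots,n-1\}$ for the position of $i$ on her ballot. The \emph{social cost} of $i$ is $c_i=h_i+\E_{v\sim q}[d(v,i)]$.

\subsection{Scoring Rules and Distortion}

A \emph{scoring rule} is a non-increasing function $g:\{0,\dots,n-1\}\to[0,1]$ with $g(0)=1$ and $g(n-1)=0$. It is convenient to count the points withheld, $L(k):=1-g(k)$. The winner $w$ is then a candidate $i$ minimizing the \emph{penalty} $\E_v[L(\pi_v(i))]$. We set $L(k)=1$ for $k\geq n$.

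\begin{definition}[Distortion]
The distortion $D(g)$ is the supremum of $\E[c_w/\min_i c_i]$ over all instances and all ways of breaking ties.
\end{definition}

Our lower bounds in Sections~\ref{sec:main}--\ref{sec:line} in fact hold however ties are broken.

Write $\nu_p:=L(p)-L(p-1)\geq0$. For $k\geq1$, define
\begin{equation}\label{eq:G}
\Lb_m(k):=\frac1k\sum_{j=m}^{m+k-1}L(j),\qquad
\Lb(k):=\Lb_0(k),\qquad
G(k):=L(k)-\Lb(k)=\frac1k\sum_{p=1}^k p\,\nu_p .
\end{equation}
Thus, $G(k)$ is the average lead of the first $k$ candidates on a ballot over the next one.

We call $g$ \emph{faithful} if $g(1)<g(0)$; in that case, $G(k)>0$ for all $k$. Every other rule has $D(g)=\infty$ for a trivial reason. Take an electorate of vanishing diameter, and handicaps uniform on $\{0,1,2\}$. With positive probability, exactly one candidate has handicap 0 and exactly one has handicap 1, and these two tie.

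\subsection{Distances from the Median}\label{sec:median}

The following notation is used for upper bounds. Let $\hat o$ minimize $\E_v[d(v,\hat o)]$, and rescale distances and handicaps so that the minimum is 1. (If it is not attained, use near-minimizers and pass to the limit.) For a voter or candidate $u$, let $\rho_u:=d(u,\hat o)$. Let $\tau(r):=\Pr_v[\rho_v>r]$, so that $\int_0^\infty\tau(r)\dd r=1$.

Number the candidates so that $h_1\leq\dots\leq h_n$, breaking ties by sampling order. The $\rho_i$ remain i.i.d.\ and independent of the handicaps. Define
\[
\hb_i:=h_i-h_1,\qquad x_i:=\rho_i+\hb_i,\qquad S(s):=\{i: x_i\leq s\}.
\]
Finally, let $Z$ be the least $z$ such that for every $k$, more than half of $\rho_1,\dots,\rho_k$ are at most $z$. In particular, $x_1\leq Z$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $c_w/\min_i c_i\leq1+x_w$.
\item If $\pi_v(j)\leq\pi_v(i)$, then
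\begin{equation}\label{eq:ballot}
x_j\leq x_i+2\rho_v\qquad\text{and}\qquad \hb_j\leq x_i+\min(\rho_v,\rho_j).
\end{equation}
\item $\E[Z]\leq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, $c_w\leq h_1+1+x_w$, while $c_i\geq h_1+1$ for all $i$.

For the second, $d(v,j)+\hb_j\leq d(v,i)+\hb_i\leq\rho_v+x_i$. Now bound $d(v,j)$ from below by each of $\rho_j-\rho_v$, $0$, and $\rho_v-\rho_j$.

For the third, the fraction of $\rho_1,\dots,\rho_k$ exceeding $z$ is a non-negative reversed martingale in $k$, with mean $\tau(z)$. By Doob's maximal inequality, it reaches $1/2$ with probability at most $2\tau(z)$. Hence $\Pr[Z>z]\leq2\tau(z)$, and we integrate over $z$.
\end{proof}

\section{The Main Results}\label{sec:main}

Let $\gamma:=(1+\ln2)/2$, let $H_k$ be the $k$th harmonic number (with $H_0=0$), and define
\[
\varphi(z):=\begin{cases} z & \text{for } 0\leq z\leq 1/2,\\ \frac12\e^{2z-1} & \text{for } z\geq1/2.\end{cases}
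\]
This function is convex and satisfies $\varphi'=\max(1,2\varphi)$ and $\varphi(\gamma)=1$.

\begin{theorem}\label{thm:main}
Every scoring rule $g$ for $n$ candidates has
\[
D(g)\geq\frac{\ln n}{\gamma}-O(\sqrt{\ln n}),
\]
even on finite metric spaces with two possible handicaps. The rule $g^*(k):=1-\varphi(\gamma H_k/H_{n-1})$ has
\[
D(g^*)\leq\frac{\ln n}{\gamma}+O(\sqrt{\ln n}).
\]
The implied constants are absolute.
\end{theorem}

To describe the distortion of an individual rule, consider the following \emph{$(\theta,\eps)$-experiment}. Each of $n$ candidates is \emph{strong} with probability $\theta$, and \emph{far} (rather than \emph{near}) with probability $\eps$, all independently. Let $K$ count the strong near candidates, $W$ the strong far candidates, and $M$ all far candidates. Define
\[
P(\theta,\eps):=\Pr\big[K\geq1,\ W\geq1,\ G(K)<\eps\,\Lb_M(K)\big],\qquad
\Phi(g):=\max\Big(1,\sup_{\substack{0\leq\theta\leq1\\0<\eps\leq1/4}}\frac{P(\theta,\eps)}{\eps}\Big).
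\]

\begin{theorem}\label{thm:char}
Every faithful scoring rule has $D(g)=\Theta(\Phi(g))$, with constants independent of $g$ and $n$.
\end{theorem}

The condition of \cite{CDK18} also weighs a lead at the top of the ballot against penalties further down, but only for a block containing nearly all candidates. Here, the comparison must succeed for blocks of many different sizes $K$.

\begin{corollary}\label{cor:power}
For fixed $\alpha>0$, the rule $g(k)=1-(k/(n-1))^\alpha$ has distortion $\Theta(n^{\alpha/(1+2\alpha)})$. In particular, Borda Count has distortion $\Theta(n^{1/3})$.
\end{corollary}

Without handicaps, all of these rules have constant distortion \cite{CDK18}.

\begin{proposition}\label{prop:line}
On the real line with two possible handicaps, every faithful scoring rule has distortion $\Omega(\log n)$, and Borda Count has distortion $\Omega(n^{1/3})$.
\end{proposition}

The lower bounds of both theorems are proved in Section~\ref{sec:lower}, and the upper bounds in Section~\ref{sec:upper}. The corollary and the proposition are proved in Sections~\ref{sec:power} and~\ref{sec:line}.

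\subsection{Lower Bounds}\label{sec:lower}

The plan is to use two constructions, each with about $k$ strong candidates and distortion about $1/\eps$. Roughly speaking, a rule resists the first only if $G(k)\geq\eps$, and the second only if $G(k)\geq2\eps L(k)$. Now $G$ is the derivative of $\Lb$ with respect to $\ln k$. A rule resisting both constructions at all scales must therefore have $\Lb(k)$ grow like $\varphi(\eps\ln k)$ or faster, and it runs out of points when $\eps\ln k=\gamma$.

We describe the constructions at the level of clusters.

\begin{definition}[Blueprint]
A blueprint has finitely many clusters, with masses summing to 1, one of which is called $A$. It specifies symmetric distances $d(X,Y)\geq0$ between clusters that obey the triangle inequality; $d(X,X)$ may be positive. A candidate is \emph{strong} (handicap 0) with probability $\theta$, and \emph{weak} (handicap $h>0$) otherwise. A \emph{class} is a pair of a cluster and a handicap. We require that each voter has distinct costs for distinct classes, and that all social costs are positive.

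In the \emph{idealized election}, voters order the classes by cost. Within a class outside $A$, all voters use one common order. Within a class in $A$, the voters of each cluster are divided evenly among all orders.
\end{definition}

The next lemma realizes a blueprint by random perturbation. The idea of splitting one cluster's vote by random distances, while keeping another cluster unanimous, is from \cite{CDK18}.

\begin{lemma}\label{lem:blueprint}
Suppose that with probability at least $P$, all candidates of minimum penalty in the idealized election have at least $R$ times the optimal cost. Then $D(g)\geq PR$, using finite metric spaces and regardless of tie breaking.
\end{lemma}

\begin{proof}
Replace each cluster by $m$ locations of equal mass. Give the locations $u$ outside $A$ distinct numbers $y_u\in(0,1/m)$, and set $y_u=0$ in $A$. Let $\beta\in(0,1/m)$ be smaller than all gaps between the nonzero $y_u$. For distinct locations $u\in X$ and $v\in Y$, use the distance
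\[
d(X,Y)+y_u+y_v+\beta U_{uv},
\]
where the $U_{uv}=U_{vu}$ are i.i.d.\ uniform on $[1,2]$. This is a metric, because $d(X,Y)$, $y_u+y_v$, and $U_{uv}$ each obey the triangle inequality.

Condition on the candidates' classes, for which there are finitely many possibilities, and let $m\to\infty$. With probability tending to 1, the candidates occupy distinct locations, whose total mass tends to 0. Every other location orders the classes as in the blueprint, and orders each class outside $A$ by the numbers $y_u$. It orders each class in $A$ uniformly at random, independently of the other such locations.

By the law of large numbers, all penalties and costs converge in probability to their idealized values. Hence, with probability tending to 1, every candidate of minimum penalty also has minimum idealized penalty. The claim follows by fixing the $U_{uv}$ to values that are at least as bad as average.
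\end{proof}

In the first construction, a remote faction buries the strong centrists under its own weak candidates.

\begin{lemma}\label{lem:two}
For all $\theta\in[0,1]$ and $\eps\in(0,1/4]$, we have $D(g)\geq(1/\eps-2)\,P(\theta,\eps)$.
\end{lemma}

\begin{proof}
Take a near cluster $A$ of mass $1-\eps$ and a far cluster $B$ of mass $\eps$, with
\[
d(A,A)=\eps^2,\qquad d(A,B)=1,\qquad d(B,B)=0,\qquad h=1-\eps^2/2 .
\]
The ballots are as follows:
\begin{align*}
\text{voters in $A$:}&\quad \text{strong }A\succ\text{strong }B\succ\text{weak }A\succ\text{weak }B,\\
\text{voters in $B$:}&\quad \text{strong }B\succ\text{weak }B\succ\text{strong }A\succ\text{weak }A.
\end{align*}
If $K,W\geq1$, the first strong candidate in $B$ has penalty $(1-\eps)L(K)$. Each strong candidate in $A$ has penalty $(1-\eps)\Lb(K)+\eps\Lb_M(K)$, which is strictly larger when $G(K)<\eps\Lb_M(K)$.

Strong candidates in $A$ cost at most $\eps(1+\eps)$, and all others cost at least $1-\eps$. The ratio is at least $1/\eps-2$, so Lemma~\ref{lem:blueprint} applies.
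\end{proof}

This already gives $D(g)\geq\Phi(g)/2$, the lower bound of Theorem~\ref{thm:char}. The second construction places the faction halfway to its favorite, a device familiar from two-candidate lower bounds \cite{ABEPS}. The faction can then be twice as large.

\begin{lemma}\label{lem:three}
Let $\eps\in(0,1/4]$, and give clusters $A,B,C$ the masses $1-2\eps-\eps^2$, $2\eps$, $\eps^2$. Let each candidate be strong with probability $\theta$. Let $J$ count all strong candidates, and $K$ those in $A$. Then
\[
D(g)\geq(1/\eps-3)\cdot\Pr\big[\text{$A$ and $C$ both have strong candidates, and }(1-2\eps)L(J)<\Lb(K)\big].
\]
\end{lemma}

\begin{proof}
Take $h=3$, $d(A,A)=d(C,C)=0$, $d(B,B)=3/4$, and
\[
d(A,B)=\tfrac12,\qquad d(B,C)=\tfrac12-\eps^2,\qquad d(A,C)=1-\eps^2 .
\]
All voters rank the strong candidates first. Voters in $A$, $B$, and $C$ order them as $A\succ B\succ C$, $C\succ A\succ B$, and $C\succ B\succ A$, respectively. On the stated event, the first strong candidate in $C$ has penalty at most
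\[
(1-2\eps-\eps^2)L(J)\leq(1-\eps^2)(1-2\eps)L(J)<(1-\eps^2)\Lb(K).
\]
Strong candidates in $A$ have penalty at least $\Lb(K)$, and those in $B$ at least $(1-\eps^2)L(K)$. None of them wins, so the winner costs at least $(1-2\eps-\eps^2)(1-\eps^2)$. A strong candidate in $A$ costs at most $\eps(1+\eps)$. The ratio is at least $1/\eps-3$, and Lemma~\ref{lem:blueprint} applies.
\end{proof}

It remains to find a scale at which one of the constructions succeeds. Extend $L$ and $\Lb$ to real arguments by $L(t):=L(\lfloor t\rfloor)$ and $\Lb(t):=\frac1t\int_0^tL(s)\dd s$. Both are non-decreasing, and $\Lb\leq L$. For large $n$, set
\[
\ell:=\ln n,\qquad N:=\lfloor n/\ell^2\rfloor,\qquad \eta:=\ell^{-1/2},\qquad
\eps:=\frac{(1+2\eta)\gamma}{\ln N-3\ln\ell-\eta}.
\]
Then $1/\eps=\ell/\gamma-O(\sqrt\ell)$.

\begin{lemma}\label{lem:scale}
If $L(N)>0$, then some $t\in[\ell^3,\e^{-\eta}N]$ satisfies
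\begin{equation}\label{eq:scale}
L(\e^\eta t)-\Lb(t)<\eps\max\big(L(N),\,2L(\e^\eta t)\big).
\end{equation}
\end{lemma}

\begin{proof}
Rescale $L$ so that $L(N)=1$. For $u\leq\ln N$, let $a(u):=\Lb(\e^u)$ and $b(u):=\varphi^{-1}(a(u))\in[0,\gamma]$. Both functions are non-decreasing and Lipschitz, and $a'(u)=L(\e^u)-a(u)$ almost everywhere.

Let $\lambda(u):=\max(1,2L(\e^{u+\eta}))$. For $s\leq u+\eta$, we have $\varphi'(b(s))=\max(1,2a(s))\leq\lambda(u)$. Hence, almost everywhere,
\[
\frac{L(\e^{u+\eta})-a(u)}{\lambda(u)}
=\frac{a'(u+\eta)+a(u+\eta)-a(u)}{\lambda(u)}
\leq b'(u+\eta)+b(u+\eta)-b(u).
\]
The integral of the right-hand side over $[3\ln\ell,\ \ln N-\eta]$ is at most $\gamma+\eta\gamma$. By the choice of $\eps$, the left-hand side is less than $\eps$ at some $u$ in this interval. Take $t=\e^u$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
First suppose that $L(N)>0$. Take $t$ from Lemma~\ref{lem:scale}, and let $\theta:=\e^{\eta/2}t/n$. In either construction, the number $J$ of strong candidates has mean $\e^{\eta/2}t$. The number $K$ of those in $A$ has mean at least $(1+\eta/3)t$, since $\eps=o(\eta)$. Both have variance at most $2t$. By Chebyshev's inequality,
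\[
t\leq K\leq J\leq\e^\eta t
\]
except with probability $O(1/(\eta^2t))=O(\ell^{-2})$. Each cluster has a strong candidate except with probability at most $\e^{-\eps^2t}=\e^{-\Omega(\ell)}$. In the first construction, $M\geq N$ except with probability $O(\ell/n)$. Assume that these events occur.
\begin{itemize}
\item If the maximum in \eqref{eq:scale} is $L(N)$, then $G(K)\leq L(\e^\eta t)-\Lb(t)<\eps L(N)\leq\eps\Lb_M(K)$, and we use Lemma~\ref{lem:two}.
\item Otherwise, $(1-2\eps)L(J)\leq(1-2\eps)L(\e^\eta t)<\Lb(t)\leq\Lb(K)$, and we use Lemma~\ref{lem:three}.
\end{itemize}
The case depends only on $g$. In both cases, $D(g)\geq(1-O(\ell^{-2}))(1/\eps-3)=\ell/\gamma-O(\sqrt\ell)$.

Now suppose that $L(N)=0$, and let $p>N$ be the first position with $L(p)>0$. We apply Lemma~\ref{lem:two} with the new parameters
\[
\eps:=n^{-1/4},\qquad\theta:=\min\Big(1,\frac{p-\eps n/2}{(1-\eps)n}\Big).
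\]
Here $\E[K]\leq p-\eps n/2$, and $K+M$ either equals $n$ or has mean $p+\eps n/2$. Both variances are at most $n$. So with probability $1-o(1)$, we have $K,W\geq1$ and $K<p<K+M$, and therefore $G(K)=0<\Lb_M(K)$. This gives the stronger bound $D(g)=\Omega(n^{1/4})$.
\end{proof}

\subsection{Upper Bounds}\label{sec:upper}

Cheng et al.\ \cite{CDK18} compare the winner with an average candidate from a ball containing most of the candidates. With handicaps, the good candidates may be few, and slightly worse ones can displace them on the ballots. We therefore draw the winner's rival from a level set $S(s)$ with a random threshold $s$, so that for a typical voter, little displacement occurs at any given position. Integration over such level sets also appears in the work of Charikar et al.\ \cite{CRWW} on randomized rules.

Fix the candidates and a set $I\subseteq[x_1,\sigma]$ of measure $|I|>0$. Draw $s$ uniformly from $I$, and then a rival $i$ uniformly from $S(s)$. Define his \emph{advantage} on the ballot of $v$ as
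\[
\Delta_v:=L(\pi_v(w))-\E_i[L(\pi_v(i))].
\]
Because $w$ wins, $\E_v[\Delta_v]\leq0$.

\begin{lemma}\label{lem:rival}
If $v$ ranks all of $S(\sigma)$ ahead of $w$, then $\Delta_v\geq0$. If in addition $\pi_v(w)\geq K$ and $|S(\sigma)|\leq\beta K$ for some $\beta\geq1$, then
\[
\Delta_v\geq\Big(1-\frac{2\rho_v}{|I|}\Big)\frac{G(K)}{\beta}.
\]
\end{lemma}

\begin{proof}
We have $\Delta_v=\sum_{p=1}^{\pi_v(w)}\nu_p\Pr[\pi_v(i)<p]\geq0$. Fix $p\leq K$. Let $Q$ consist of the first $p$ candidates on the ballot, and let $a:=\min_{j\notin Q}x_j$.

If $s<a$, then $S(s)\subseteq Q$, so $i\in Q$ with certainty. If $s\geq a+2\rho_v$, then $Q\subseteq S(s)$ by \eqref{eq:ballot}, so $i\in Q$ with probability $p/|S(s)|$. In both cases, the probability is at least $p/(\beta K)$. The remaining values of $s$ have probability at most $2\rho_v/|I|$. Summing over $p\leq K$ and using \eqref{eq:G} proves the claim.
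\end{proof}

\subsubsection{The Optimal Rule}

\begin{lemma}\label{lem:Lambda}
Let $g$ be faithful, and let $\Lambda:=\max_{1\leq k<n}\max(1,2L(2k))/G(k)$. Then
\[
D(g)\leq1+(\sqrt\Lambda+4)^2 .
\]
\end{lemma}

\begin{proof}
Let $\delta:=x_w/(\sqrt\Lambda+4)$ and $y:=\delta\sqrt\Lambda$, so that $x_w=y+4\delta$. Since $\Lambda\geq1$, we have $y\geq\delta$.

Suppose that $\delta>Z$. Take $I=[\delta,2\delta]$ and $\sigma=2\delta$, and let $K$ count the candidates $j$ with $x_j<x_w-\delta$. Then $1\leq|S(2\delta)|\leq K<n$. We divide the voters into three groups.
\begin{itemize}
\item A voter with $\rho_v<y/2$ ranks all of $S(2\delta)$ ahead of $w$, by \eqref{eq:ballot}. If $2\rho_v\leq\delta$, she ranks all $K$ counted candidates ahead of $w$, and Lemma~\ref{lem:rival} gives $\Delta_v\geq(1-2\rho_v/\delta)G(K)$. If $2\rho_v>\delta$, the same bound holds because $\Delta_v\geq0$.

\item Suppose that $y/2\leq\rho_v<y$. By \eqref{eq:ballot}, every candidate $j$ whom $v$ ranks weakly ahead of a member of $S(2\delta)$ has $\hb_j<x_w-2\delta$. The candidates with this property form a prefix of $1,\dots,n$. Since $Z<\delta$, more than half of them have $\rho_j\leq\delta$, and so are counted by $K$. The prefix therefore has fewer than $2K$ members, and $\Delta_v\geq-L(2K)$.

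\item If $\rho_v\geq y$, we use $\Delta_v\geq-1$.
\end{itemize}
In the last two groups, $\Delta_v\geq-(\rho_v/y)\Lambda G(K)$ and $1-2\rho_v/\delta\leq0$. Consequently, every voter satisfies
\[
\Delta_v\geq G(K)\Big(1-\frac{2\rho_v}{\delta}-\frac{\Lambda\rho_v}{y}\Big)
=G(K)\Big(1-\frac{2+\sqrt\Lambda}{\delta}\,\rho_v\Big).
\]
Since $\E_v[\rho_v]=1$, $\E_v[\Delta_v]\leq0$, and $G(K)>0$, it follows that $\delta\leq2+\sqrt\Lambda$.

Thus, $\delta\leq\max(Z,2+\sqrt\Lambda)$ for every draw of the candidates. By Lemma~\ref{lem:basic}, $\E[\delta]\leq4+\sqrt\Lambda$, and the distortion is at most $1+\E[x_w]\leq1+(\sqrt\Lambda+4)^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $b:=\gamma/H_{n-1}$, so that $L(k)=\varphi(bH_k)$ for $k<n$. Convexity gives $p\,\nu_p\geq b\,\varphi'(bH_{p-1})$ for $p<n$. Moreover, $\ln\varphi'(z)=\max(0,2z-1)$ is 2-Lipschitz. Hence, for $1\leq k<n$,
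\[
G(k)\geq\frac bk\sum_{j=0}^{k-1}\varphi'(bH_j)
\geq b\,\varphi'(bH_{2k})\cdot\frac1k\sum_{j=0}^{k-1}\big(1-2b(H_{2k}-H_j)\big)
\geq b(1-4b)\,\varphi'(bH_{2k}).
\]
The last step uses $H_{2k}-H_k\leq1$ and $\frac1k\sum_{j<k}(H_k-H_j)=1$. Since $\varphi'(bH_{2k})\geq\max(1,2L(2k))$, for large $n$ we obtain
\[
\Lambda\leq\frac1{b(1-4b)}=\frac{\ln n}{\gamma}+O(1).
\]
Lemma~\ref{lem:Lambda} completes the proof.
\end{proof}

\subsubsection{Arbitrary Faithful Rules}

For Theorem~\ref{thm:char}, we show that whenever a poor candidate wins, the slate essentially satisfies the inequality of the two-cluster construction. Fix a faithful rule and a radius $r>0$, and write $\eps:=\tau(r)$. Call a voter or candidate \emph{near} if $\rho\leq r$ and \emph{far} otherwise. Call a candidate \emph{strong} if $\hb\leq12r$. Define $K,W,M$ from these labels as before, and let $\mathcal F_r$ be the event that $Z\leq r$ and $16r\leq x_w\leq17r$.

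\begin{lemma}\label{lem:witness}
If $\eps\leq1/2$ and $\mathcal F_r$ occurs, then
\begin{equation}\label{eq:weak}
K\geq1,\qquad W\geq1,\qquad G(K)\leq16\,\eps\,\Lb_M(K).
\end{equation}
\end{lemma}

\begin{proof}
The strong candidates form a nonempty prefix, so $Z\leq r$ implies $K>W$. In particular, $K\geq1$ and $|S(7r)|\leq2K$. Let $K(s)$ count the near candidates with $\hb\leq s$, and let $s^*$ be the least $s$ with $K(s)\geq K/2$. Take $\sigma=7r$ and
\[
I:=[r,7r]\setminus[s^*-r,\,s^*+r],
\]
so that $|I|\geq4r$.

By \eqref{eq:ballot}, a near voter ranks all of $S(13r)$ ahead of $w$, including the $K$ strong near candidates. For such a voter, Lemma~\ref{lem:rival} gives $\Delta_v\geq G(K)/4>0$.

Since $\E_v[\Delta_v]\leq0$, some other voter must rank $w$ ahead of a member of $S(7r)$. By \eqref{eq:ballot}, $\hb_w\leq7r+\rho_w$, and so $2\hb_w\leq7r+x_w\leq24r$. Therefore $w$ is strong and $\rho_w\geq4r$, which shows that $W\geq1$.

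Next, consider any voter and any $s\in I$. By \eqref{eq:ballot}, a near candidate ranked weakly ahead of a member of $S(s)$ has $\hb\leq s+r$. The positions of $S(s)$ are thus all smaller than $M+K(s+r)\leq M+K$. We claim that the average of $L$ over these positions is at most $2\Lb_M(K)$.
\begin{itemize}
\item If $s>s^*+r$, then $|S(s)|\geq K(s-r)\geq K/2$. The positions are distinct. So if $|S(s)|\geq K$, the average is at most $\Lb_M(K)$, and otherwise, the sum is at most $K\Lb_M(K)$.
\item If $s<s^*-r$, then $K(s+r)<K/2$. More than half of the positions $M,\dots,M+K-1$ then come after all of $S(s)$, so each value of $L$ in question is at most $2\Lb_M(K)$.
\end{itemize}
Hence, far voters have $\Delta_v\geq-2\Lb_M(K)$. Averaging over all voters gives $(1-\eps)G(K)/4\leq2\eps\Lb_M(K)$, which implies \eqref{eq:weak}.
\end{proof}

\begin{lemma}\label{lem:prob}
$\Pr[\mathcal F_r]\leq64\e\cdot\Phi(g)\,\tau(r)$.
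\end{lemma}

\begin{proof}
The bound is trivial for $\eps>1/128$. For $\eps=0$, condition \eqref{eq:weak} is impossible. Assume therefore that $0<\eps\leq1/128$.

We first pass to a $(\theta,\eps)$-experiment. Generate the handicaps by applying their quantile function to i.i.d.\ uniform variables, and condition on the smallest of these variables. The number of strong candidates then has distribution $1+\mathrm{Bin}(n-1,\theta_0)$ for some $\theta_0$, and each candidate is independently far with probability $\eps$.

Let $\theta:=\frac1n+(1-\frac1n)\theta_0$. The $(\theta,\eps)$-experiment can be run by marking each candidate with probability $1/n$, making marked candidates strong, and making each of the others strong with probability $\theta_0$. With probability at least $1/\e$, exactly one candidate is marked, and given this, $(K,W,M)$ has the distribution above. So the conditional probability of \eqref{eq:weak} is at most $\e$ times its probability in the $(\theta,\eps)$-experiment.

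Next, we remove the factor 16. Let $\eps':=32\eps\leq1/4$, and relabel each near candidate as far, independently with probability $(\eps'-\eps)/(1-\eps)\leq1/4$. The new counts $K',W',M'$ follow the $(\theta,\eps')$-experiment. They satisfy $K'\leq K$, $W'\geq W$, $M'\geq M$, and $K'+M'\geq K+M$.

Given any outcome satisfying \eqref{eq:weak}, Markov's inequality shows that $K'>K/2$ with probability at least $1/2$. In that case,
\[
G(K')<2G(K)\leq\eps'\,\Lb_M(K)\leq\eps'\,\Lb_{M'}(K').
\]
The first step holds because $kG(k)$ is positive and non-decreasing. The last holds because neither endpoint of the averaging window decreases. Altogether,
\[
\Pr[\mathcal F_r]\leq2\e\sup_\theta P(\theta,32\eps)\leq64\e\cdot\Phi(g)\,\eps.\qedhere
\]
\end{proof}

We can now finish the proof of Theorem~\ref{thm:char}. If $x_w>17Z$, then $\mathcal F_r$ occurs for all $r\in[x_w/17,x_w/16]$, an interval of length $x_w/272$. Hence,
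\[
\E[x_w]\leq17\,\E[Z]+272\int_0^\infty\Pr[\mathcal F_r]\dd r=O(\Phi(g)),
\]
and Lemma~\ref{lem:basic} gives $D(g)=O(\Phi(g))$. \qed

\section{Proof of Corollary~\ref{cor:power}}\label{sec:power}

Scaling $L$ does not change $\Phi$, so we take $L(k)=k^\alpha$. Then
\[
\frac{\alpha}{1+\alpha}K^\alpha\leq G(K)\leq K^\alpha
\qquad\text{and}\qquad
M^\alpha\leq\Lb_M(K)\leq(K+M)^\alpha .
\]
Let $T:=n^{\alpha/(1+2\alpha)}$, so that $n=T^{2+1/\alpha}$. By Theorem~\ref{thm:char}, it suffices to show that $\Phi(g)=\Theta(T)$.

For the lower bound, take $\eps=1/T$ and $\theta=T/(2n)$. With probability $1-o(1)$, we have $K=(1+o(1))T/2$ and $\eps M^\alpha=(1+o(1))T^\alpha$, and thus $G(K)<\eps\Lb_M(K)$. Also, $\Pr[W\geq1]\to1-\e^{-1/2}$. Hence $P(\theta,\eps)/\eps=\Omega(T)$.

For the upper bound, only $\eps<1/T$ needs attention. Let $c:=(1+1/\alpha)^{1/\alpha}$. The event defining $P(\theta,\eps)$ implies $K\leq cT^{-1/\alpha}(K+M)$, and so $K\leq2cT^{-1/\alpha}M$ for large $n$. Consequently, either $M>n/T$ or $K\leq2cT$.

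By Markov's inequality, $M>n/T$ has probability at most $\eps T$. If $K\leq2cT$ and $W\geq1$, then one of the first $\lfloor2cT\rfloor+1$ strong candidates is far, which has probability at most $(2cT+1)\eps$. Thus $P(\theta,\eps)/\eps=O(T)$. \qed

\section{Proof of Proposition~\ref{prop:line}}\label{sec:line}

On the line, Lemma~\ref{lem:blueprint} is unavailable. We spread the centrists over an interval instead, and use two remote factions that support each other.

Place mass $1-2\eps$ uniformly on $A=[0,\eps]$, and mass $\eps$ at each of the points 2 and 3, where $\eps=o(1)$ is chosen below. A candidate is strong (handicap 0) with probability $t/n$, and has handicap $5/2$ otherwise. Let $J$ count all strong candidates, $W$ the strong candidates outside $A$, and $M$ all candidates at 3. Strong candidates in $A$ cost at most $6\eps$, and all others cost at least 1.

Suppose that there is a strong candidate at 2, and let $z$ be the first choice of the voters there. We compare $z$ with an arbitrary strong candidate $i$ in $A$.
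\begin{itemize}
\item The voters at 2 rank $z$ first, and rank $i$ in position at least $W$.
\item The voters at 3 rank $z$ in position less than $W$, and $i$ in position at least $M$.
\item The voters in $A$ rank $z$ in position less than $J$.
\end{itemize}
The first two groups together give $z$ a lead of at least $\eps L(M)$. So $z$ strictly beats $i$ whenever
\begin{equation}\label{eq:line}
\sum_{p=1}^{J}\nu_p\Pr_{v\in A}[\pi_v(i)<p]<\eps L(M),
\end{equation}
where $v$ is uniform on $A$.

For Borda Count, take $\eps=n^{-1/3}$ and $t=n^{1/3}/2$. With probability $1-o(1)$, $A$ has a strong candidate and $J<\eps M$, which implies \eqref{eq:line}. There is a strong candidate at 2 with probability tending to $1-\e^{-1/2}$. The distortion is therefore $\Omega(n^{1/3})$.

For a general faithful rule, let $\ell:=\ln n$, $\eps:=50/\ell$, and $N:=\lceil2\sqrt n\rceil$. For large $n$, there are at least $\ell/3$ powers of two $t\in[n^{1/4},n^{1/2}]$. Summing over them,
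\[
\sum_t\sum_{p\leq2t}\nu_p\frac pt\leq4\sum_{p\leq N}\nu_p=4L(N).
\]
Fix a $t$ whose inner sum is at most $12L(N)/\ell$.

Divide $A$ into $m:=\lceil\ell^2\rceil$ equal cells. By Chernoff bounds, the following all hold with probability $1-o(1)$: each cell has at least $t/(2m)$ strong candidates, there is a strong candidate at 2, $J\leq2t$, and $M\geq N$.

If $v\in A$ is at distance $y\eps$ from $i$, then at least $ym-2$ whole cells lie between them, so $\pi_v(i)\geq(ym-2)t/(2m)$. It follows that $\Pr_{v\in A}[\pi_v(i)<p]\leq4p/t+4/m$. The left-hand side of \eqref{eq:line} is thus at most
\[
\Big(\frac{48}{\ell}+\frac4{\ell^2}\Big)L(N)<\eps L(M),
\]
where strictness uses $L(N)>0$. No strong candidate in $A$ wins, and the distortion is $\Omega(1/\eps)=\Omega(\log n)$. \qed

\section{Conclusions}

The constant distortion of positional voting with representative candidates does not extend to candidates with independent additive handicaps. The optimal guarantee becomes $(2/(1+\ln2)+o(1))\ln n$, and Borda Count is polynomially worse.

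The limit scoring rule, which almost decides the question in \cite{CDK18}, no longer predicts the distortion. Let $g_B$ denote Borda Count. Since $G$ is linear in $L$, Lemma~\ref{lem:Lambda} shows that the rule $(1-\beta)g_B+\beta g^*$ has distortion $O(\beta^{-1}\log n)$. For $\beta=1/\ln n$, this rule has the same limit as Borda Count, but distortion $O(\log^2n)$. For $\beta=1/2$, it has constant distortion without handicaps by \cite{CDK18}, and $O(\log n)$ with them, so it is optimal in both models up to constant factors.

Our bounds leave open the second-order term in Theorem~\ref{thm:main} and the leading constant on the line. Also, our lower bounds tune the fraction of competent candidates to the rule and to $n$. It would be useful to know which natural families of handicap distributions admit a single positional rule with constant distortion.

\end{document}
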